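# The support test can cancel the acceleration in smoothing fast iterative hard thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing fast iterative hard thresholding (SFIHT) algorithm of Wu, Bian and Xue solves $\ell_0$ regularized convex regression problems with a smoothing parameter of order $k^{-\sigma}$. It tries a large extrapolation coefficient and falls back to a small one if the support would change. We show that the fallback can recur forever while the support stays constant. Suppose that the trial coefficients are fixed in advance and tend to one, or that the fallback coefficient is zero. Then the exact worst-case rate of the objective values is $k^{-\min\{\sigma,1-\sigma\}}$ for $\sigma<1$ and $1/\ln k$ for $\sigma=1$. For $1<\sigma<2$, the limit need not be a local minimizer. Thus the announced rate $O(\ln k/k)$ is false, and under these assumptions no $\sigma$ improves on $k^{-1/2}$. For the smooth variant FIHT with coefficients fixed in advance, the exact rate is $1/k$ instead of the announced $o(k^{-2})$, and with its standard trial coefficients the iterates can fail to converge. Each lower bound is attained on a single problem with at most three variables.

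**Keywords:** cardinality penalty · smoothing method · extrapolation · lower bound · counterexample

## 1 Introduction

We study first-order algorithms for the problem
$$\min\ F(x):=f(x)+\lambda\|x\|_0\qquad\text{s.t.}\quad x\in\mathcal X, \tag{1}$$
where $\lambda>0$ and $\mathcal X\subseteq\mathbb R^n$ is a box containing the origin. The loss $f:\mathbb R^n\to\mathbb R$ is convex, level bounded on $\mathcal X$, and possibly nonsmooth.

For a smooth loss, the basic method is iterative hard thresholding, analyzed by Blumensath and Davies [2] and by Lu [3]. In convex problems, extrapolation improves the rate of proximal gradient methods from $O(k^{-1})$ to $O(k^{-2})$ [4], and even to $o(k^{-2})$ [5]. Zhang and Zhang [6] and Wu and Bian [7] combined extrapolation with hard thresholding, using coefficients bounded away from one. For a nonsmooth loss, Bian and Chen [8] obtained the rate $o(k^{-\tau})$ for $\tau<1/2$ by a smoothing method without extrapolation.

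Wu, Bian and Xue [1] proposed the SFIHT and FIHT algorithms, in which a test on the support makes coefficients close to one admissible. They proved that the support changes only finitely often. They inferred that the test is eventually always passed, and then applied the convex results of [9] and [5]. This led to the rate $O(\ln k/k)$ for SFIHT [1, Corollary 2.1], and to the rate $o(k^{-2})$ and convergence of the iterates for FIHT [1, Theorem 3.1]. A related algorithm appears in [10], and another use of support matching to control momentum in [11]. Our statements concern the algorithms as formulated in [1].

Slow convergence on a fixed convex function has been studied for methods without such a test. Lee and Wright [12] treated the exponent of gradient descent. Siegel and Wojtowytsch [13] showed that no fixed rate faster than $1/t$ holds for convex gradient flows. Yang et al. [14] proved the analogous statement at the scale $k^{-2}$ for the method in [5], which is compatible with the rates in [1]. Bao et al. [15] showed that a gradient restart test may never be triggered. We find the opposite behavior for the support test.

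The inference in [1] fails because a rejected trial point need not be followed by a change of support. We construct convex losses in which one component stays just above the decreasing threshold forever. Whenever this component gathers speed, the trial is rejected and all components lose their momentum. Under the assumptions (H1) or (H2) below, the worst-case rate of SFIHT is then exactly that of the algorithm without extrapolation (Theorem 2.1). For FIHT with coefficients fixed in advance, we can prescribe the iterations at which trials are rejected. This refutes all three parts of [1, Theorem 3.1] (Theorem 3.1).

Two auxiliary ideas are borrowed. Placing slow portions of a loss at widely separated scales comes from [13, 14]. Weakly damped oscillation across a flat set of minimizers is known from Cabot, Engler and Gadat [16].

**Contents.** Section 2 recalls the algorithms and proves the lower bounds for SFIHT, with an upper bound showing that they are exact. Section 3 treats FIHT. Section 4 gives a least squares counterexample that needs only Section 2.1.

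**Notations.** We write $I(x)=\{i:x_i=0\}$, $\mathcal X_J=\{x\in\mathcal X:x_j=0\text{ for }j\in J\}$, and $F_\infty=\lim_kF(x^k)$. The projection onto a closed convex set $\Omega$ is $P_\Omega$. The Huber function $H_\nu(t)$ equals $|t|$ for $|t|\ge\nu$ and $t^2/(2\nu)+\nu/2$ otherwise. The letter $C$ denotes positive constants independent of the iteration index.

## 2 The SFIHT algorithm and its worst-case analysis

### 2.1 Smoothing functions and the algorithm

Fix $\lambda>0$, $\mu_0>0$, $L>L_{\tilde f}>0$ and $\sigma\in(0,2)$.

**Definition 2.1** ([1, 8]). A function $\tilde f:\mathbb R^n\times(0,\mu_0]\to\mathbb R$ is a smoothing function of $f$ if:

(i) $\tilde f(\cdot,\mu)$ is convex and has an $L_{\tilde f}/\mu$-Lipschitz gradient;

(ii) as $z\to x\in\mathcal X$ and $\mu\downarrow0$, we have $\tilde f(z,\mu)\to f(x)$, and all limit points of $\nabla\tilde f(z,\mu)$ lie in $\partial f(x)$;

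(iii) for some $\kappa>0$, $\tilde f(x,\cdot)$ is $\kappa$-Lipschitz for every $x\in\mathcal X$.

In [1], the convexity and Lipschitz conditions in (i) are imposed only on $\mathcal X$. We impose them on $\mathbb R^n$, since extrapolated points can leave $\mathcal X$. Our examples satisfy this stronger requirement.

Let $\mu_1=\mu_0$ and $\mu_k=\mu_0(k+1)^{-\sigma}$ for $k\ge2$. Put
$$h_k=\frac{\mu_k}L,\qquad \theta_k=\sqrt{2\lambda h_k},\qquad \bar\beta_k=\sqrt{\frac{h_k}{h_{k-1}}},\qquad q=\frac{L_{\tilde f}}L,\qquad S_k=\sum_{j=1}^{k-1}h_j .$$
Given a coefficient $\beta$, let $y=x^k+\beta(x^k-x^{k-1})$ and $\bar y=y-h_k\nabla\tilde f(y,\mu_k)$. The *candidate* $T_k(\beta)$ is a minimizer of $\|x-\bar y\|^2/(2h_k)+\lambda\|x\|_0$ over $\mathcal X$. If the $i$th side of $\mathcal X$ is $[0,U]$ with $U>\theta_1$, then by [3],
$$[T_k(\beta)]_i=\begin{cases}0,&\bar y_i<\theta_k,\\ \min\{\bar y_i,U\},&\bar y_i>\theta_k.\end{cases} \tag{2}$$
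Either value is allowed when $\bar y_i=\theta_k$. We keep the branch labels of [1].

> **SFIHT algorithm.** Take $x^1=x^0\in\mathcal X$. At iteration $k\ge1$, choose a *trial coefficient* $\hat\beta_k\in[0,\bar\beta_k)$.
>
> **(3a)** If $I(x^{k-1})=I(x^k)=I(T_k(\hat\beta_k))$, put $\beta_k=\hat\beta_k$.
>
> **(3b)** Otherwise the trial is *rejected*. Choose a *fallback coefficient* $b_k\in[0,\bar\beta_k\sqrt{(1-q)/4}\,]$.
>
> - **(3b-1)** If $I(T_k(b_k))=I(x^k)$, put $\beta_k=b_k$.
> - **(3b-2)** If not, choose $\beta_k\in[0,\bar\beta_k\sqrt{(1-q)/(8-4q)}\,]$.
>
> The next iterate $x^{k+1}$ is the selected candidate $T_k(\beta_k)$.

Note that $b_k<1/2$, and that the coefficient in (3b-2) is less than $8^{-1/2}$. The FIHT algorithm is the same scheme for a loss with $L_f$-Lipschitz gradient, where $L_f<L$. It uses $\tilde f=f$, $\kappa=0$, $h_k=1/L$, $q=L_f/L$ and $\hat\beta_k=(k-1)/(k+\alpha-1)$.

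An *instance* consists of $f$, $\tilde f$, $\mathcal X$ and $x^0$. A *run* is a sequence generated with any permitted choice of coefficients and any resolution of ties. Our lower bounds for SFIHT hold under either of the following assumptions.

- **(H1)** The sequence $\{\hat\beta_k\}$ is fixed in advance and tends to $1$. The coefficients in (3b) and (3b-2) are arbitrary and may depend on the run.
- **(H2)** The fallback is $b_k=0$. The trial coefficients are arbitrary and may depend on the run.

Corollary 2.1 of [1] concerns the rule
$$t_0=1,\qquad t_k=\tfrac12\Big(1+\sqrt{1+4t_{k-1}^2/\bar\beta_k^2}\Big),\qquad \hat\beta_k=\frac{t_{k-1}-1}{t_k}. \tag{3}$$
This rule satisfies (H1), because $1/2\le t_k-t_{k-1}/\bar\beta_k\le1$ gives $t_k\to\infty$ and $t_{k-1}/t_k\to1$.

### 2.2 Basic estimates

The results of this subsection apply to both algorithms. We use the following part of [1], which our examples do not affect.

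**Lemma 2.1** ([1, Lemmas 2.3, 2.4(i), 3.3 and their proofs]). *In every run, $F(x^k)\le F(x^0)+2\kappa\mu_0$, the iterates are bounded, and $I(x^k)$ is eventually constant.*

A point $x\in\mathcal X$ is a local minimizer of (1) exactly when it minimizes $f$ on $\mathcal X_{I(x)}$. We also need the standard projected gradient inequality. If $x^+=P_\Omega(y-h_k\nabla\tilde f(y,\mu_k))$ and $x\in\Omega$, then
$$2h_k\big[\tilde f(x^+,\mu_k)-\tilde f(x,\mu_k)\big]\le\|x-y\|^2-\|x-x^+\|^2-(1-q)\|x^+-y\|^2. \tag{4}$$

For $k\ge2$, define
$$r_k=\begin{cases}k^{-\min\{\sigma,1-\sigma\}}&\text{for SFIHT with }\sigma<1,\\ 1/\ln k&\text{for SFIHT with }\sigma=1,\\ 1/k&\text{for FIHT.}\end{cases}$$
The next estimate will show that our lower bounds cannot be raised.

**Proposition 2.1.** *In these three cases, every run satisfies $F(x^k)-F_\infty=O(r_k)$, and its accumulation points minimize $f$ on $\mathcal X_I$, where $I$ is the final value of $I(x^k)$.*

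*Proof.* Let $x^*$ minimize $f$ on $\mathcal X_I$. For large $k$, (4) applies with $\Omega=\mathcal X_I$ and $x^+=x^{k+1}$. Put $\Delta_k=x^k-x^{k-1}$, $e_k=\Delta_{k+1}-\beta_k\Delta_k$ and
$$W_k=\big[\tilde f(x^k,\mu_{k-1})+\kappa\mu_{k-1}-f(x^*)\big]+\frac{\|\Delta_k\|^2}{2h_{k-1}}.$$
The bracket is at least $f(x^k)-f(x^*)\ge0$. Taking $x=x^k$ in (4) gives
$$2h_k(W_k-W_{k+1})\ge(\bar\beta_k^2-\beta_k^2)\|\Delta_k\|^2+(1-q)\|e_k\|^2.$$
Let $D_k=\sqrt{h_k(W_k-W_{k+1})}$. Since $(\bar\beta_k-\beta_k)^2\le\bar\beta_k^2-\beta_k^2$, we obtain
$$\|e_k\|\le CD_k,\qquad \|\Delta_{k+1}-\Delta_k\|\le CD_k+\big(\sqrt{h_{k-1}}-\sqrt{h_k}\big)\sqrt{2W_k}.$$
Taking $x=x^*$ in (4) and using boundedness gives
$$h_kW_{k+1}\le CD_k+2\kappa\mu_kh_k+\tfrac12\|\Delta_{k+1}\|^2. \tag{5}$$

For large $m<N$, let $\Sigma=S_N-S_m$. Then $h_{m-1}\le C\Sigma$, and the Cauchy–Schwarz inequality gives $\sum_{k=m}^{N-1}D_k\le\sqrt{\Sigma W_m}$. Summation by parts yields
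$$\sum_{k=m}^{N-1}\|\Delta_{k+1}\|^2=\langle\Delta_N,x^N\rangle-\langle\Delta_m,x^m\rangle-\sum_{k=m}^{N-1}\langle\Delta_{k+1}-\Delta_k,x^k\rangle\le C\sqrt{\Sigma W_m}.$$
As $W_k$ is nonincreasing, summing (5) shows that
$$W_N\le C\sqrt{W_m/\Sigma}+2\kappa\mu_m\le W_m/4+C/\Sigma+2\kappa\mu_m .$$
Take $N=m^2$ when $\sigma=1$, and $N=2m$ in the other two cases. Then $W_N\le W_m/4+Cr_m$ and $r_N\ge r_m/2$, so $W_N/r_N\le W_m/(2r_m)+C$. Iterating and using monotonicity, we get $W_k=O(r_k)$. Both assertions follow. ∎

The next lemma adds a variable that receives the coefficients $\beta_k$ without influencing the support test.

**Lemma 2.2.** *Let $a\in\{1,2\}$ and $B=\theta_1+7$. Let $\psi$ be even and convex, with a $q/h_1$-Lipschitz derivative and $\psi'(a)>0$. Append to an instance a variable $x_{n+1}\in[0,2B]$ with initial value $B+a$, and add $\psi(x_{n+1}-B)$ to $f$ and $\tilde f$. Then this variable is nonzero in every candidate. Moreover, $u_k=x^k_{n+1}-B$ satisfies $|u_k|\le a$ and*
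$$u_0=u_1=a,\qquad z_k=u_k+\beta_k(u_k-u_{k-1}),\qquad u_{k+1}=z_k-h_k\psi'(z_k). \tag{6}$$

*Proof.* Along (6), inequality (4) and $\beta_k\le\bar\beta_k$ show that $\psi(u_k)+(u_k-u_{k-1})^2/(2h_{k-1})$ is nonincreasing. Hence $|u_k|\le a$. A gradient step for $\psi$ does not increase the absolute value. Therefore $|\bar y_{n+1}-B|\le3a\le6$ for every $\beta\in[0,1]$, and (2) leaves this component unchanged. ∎

To measure the accumulated effect of extrapolation, define
$$\pi_1=0,\qquad \pi_{k+1}=\beta_k\pi_k+h_k,\qquad \Pi_k=\sum_{j\le k}\pi_j .$$
Thus $\Pi_k$ is the distance traveled under a constant unit gradient. Without extrapolation it equals $S_k$. By induction, (6) gives
$$|u_k-u_{k-1}|\le\pi_k\max_{j<k}|\psi'(z_j)|\qquad(k\ge2). \tag{7}$$

### 2.3 A component that follows the threshold

The threshold decreases by $d_k=\theta_{k-1}-\theta_k$ at iteration $k\ge2$. We choose a loss whose gradient step near the threshold is a small fraction of $d_k$.

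Let $\gamma=2/\sigma-1$ and $U=2\theta_1$. For $c>0$, let $\phi$ be the even convex function with $\phi(0)=0$ and $\phi'(w)=c\min\{w,U\}^\gamma$ for $w\ge0$. Define
$$\tilde\phi(w,\mu)=\phi(H_\nu(w)),\qquad \nu=\theta_1\mu/\mu_0 .$$
Conditions (ii) and (iii) of Definition 2.1 hold because $\phi$ is $C^1$ and Lipschitz, with $\phi'(0)=0$. Since $H_\nu\ge\nu/2$ and $\phi''(t)\le\gamma cU^\gamma/t$ for $t>0$, the second derivative of $\tilde\phi(\cdot,\mu)$ lies almost everywhere in $[0,(2\gamma+1)cU^\gamma/\nu]$.

For $k\ge2$ we have $h_k\theta_k^{\gamma-1}=\theta_1^{2/\sigma}/(2\lambda(k+1))$, and $d_k\sim\sigma\theta_k/(2k)$. Hence
$$\frac{d_{k-1}}{d_k}\to1,\qquad \frac{h_kc\theta_k^\gamma}{d_k}\to g:=\frac{c\,\theta_1^{2/\sigma}}{\lambda\sigma}. \tag{8}$$
We fix $c$ so small that $\partial_w\tilde\phi(\cdot,\mu)$ is $L_{\tilde f}/(2\mu)$-Lipschitz and
$$g\le\tfrac1{10},\qquad h_1cU^\gamma<\theta_1,\qquad h_kc\theta_{k-1}^\gamma<d_k\quad(k\ge2). \tag{9}$$

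The map $G_k(y)=y-h_k\partial_w\tilde\phi(y,\mu_k)$ is increasing. It equals $y-h_kcy^\gamma$ on $[\theta_k^2/\theta_1,U]$, an interval containing $[\theta_k,U]$. In particular, $G_k(y)\ge\theta_k$ forces $y>\theta_k$.

**Lemma 2.3.** *Assume (H1) or (H2). There are an index $K\ge2$ and an instance with $n\le2$ on a compact box such that every run has the following properties, where $w_k=x^k_1$ and $v_k=w_{k-1}-w_k$.*

*(i) No component of any iterate is zero.*

*(ii) The numbers $w_{K-1}$ and $w_K$ do not depend on the run, and $U\ge w_{K-1}>w_K>\theta_{K-1}$.*

*(iii) For $k\ge K$, the second component (if present) and $f(x^k)-\phi(w_k)$ are constant, and*
$$y_k=w_k-\beta_kv_k,\qquad w_{k+1}=y_k-h_kcy_k^\gamma\ge\theta_k. \tag{10}$$

*Proof.* Under (H2), take $f=\phi$, $\tilde f=\tilde\phi$, $\mathcal X=[0,U]$, $x^0=U$ and $K=2$. By (9), $w_2>\theta_1$. If $w_k\ge\theta_{k-1}$, then $G_k(w_k)\ge G_k(\theta_{k-1})>\theta_k$, so the fallback candidate is nonzero. The selected candidate is therefore nonzero whether or not the trial is rejected, and (10) follows by induction.

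Under (H1) we proceed in two steps.

*Step 1: an invariant region.* For the same one-dimensional loss, put
$$V_k=\frac{v_k}{d_{k-1}},\qquad E_k=\frac{w_k-\theta_{k-1}}{d_{k-1}},\qquad \mathcal D=\{(V,E):V,E\ge0,\ (V-1)^2+2gE\le2\}.$$
We claim that for all large $k$, $(V_k,E_k)\in\mathcal D$ implies $(V_{k+1},E_{k+1})\in\mathcal D$, whichever fallback coefficients are used.

Write $(V,E)=(V_k,E_k)$. For $\beta\in[0,1]$, let
$$V^+=\frac{w_k-G_k(w_k-\beta v_k)}{d_k},\qquad E^+=\frac{G_k(w_k-\beta v_k)-\theta_k}{d_k}.$$
The candidate is nonzero if $E^+>0$ and zero if $E^+<0$. Since $\mathcal D$ is compact, $w_k-\beta v_k=\theta_k(1+O(1/k))$. Thus (8) gives, uniformly on $\mathcal D\times[0,1]$,
$$V^+=\beta V+g+o(1),\qquad E^+=E+1-\beta V-g+o(1).$$

If the trial is accepted, then $V^+>0$ and $E^+\ge0$. As $\hat\beta_k\to1$,
$$(V^+-1)^2+2gE^+=(V-1)^2+2gE-g^2+o(1)\le2 .$$

If the trial is rejected, then $E+1\le V+g+o(1)$, where $V\le1+\sqrt2$. For every $\beta\le8^{-1/2}$,
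$$E^+\ge1-\frac{1+\sqrt2}{\sqrt8}-\frac1{10}-o(1)>0 .$$
So (3b-2) cannot produce zero, and (3b-1) never selects zero. The selected coefficient is at most $1/2$, which gives $0<V^+<2$ and $0\le E^+\le3$. Hence $(V^+-1)^2+2gE^+\le1+6g<2$.

This proves the claim. Fix $K\ge3$ such that it holds for all $k\ge K$.

*Step 2: entering the region.* Prescribe $w_k=\theta_{k-1}+d_{K-1}$ for $1\le k\le K$, and $w_0=w_1$. These numbers are less than $U$, and $(V_K,E_K)=(1,1)\in\mathcal D$. For $1\le k<K$, let
$$y_k=w_k-\hat\beta_kv_k,\qquad a_k=(G_k(y_k)-w_{k+1})/h_k .$$
We supply these finitely many extra gradients $a_k$ through a second variable.

For $0<\eta\le L_{\tilde f}/(6\mu_0)$, define
$$p_0=p_1=1,\qquad \hat p_k=p_k+\hat\beta_k(p_k-p_{k-1}),\qquad p_{k+1}=\hat p_k+h_k\eta(3-\hat p_k)\quad(k<K).$$
Take $\eta$ so small that $1=\hat p_1<\dots<\hat p_{K-1}<p_K<2$. Choose a convex $C^2$ function $M$ that vanishes on $[-U,U]$, with $M''\le\eta$ and with $M'$ bounded and taking all the values $a_k$. Choose a compactly supported $\zeta\in C^\infty(\mathbb R)$ that vanishes on $[p_K,\infty)$, is constant near each $\hat p_k$, and satisfies $M'(y_k+\zeta(\hat p_k))=a_k$. Put
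$$\Gamma(x_1,x_2)=\frac\eta2(x_2-3\Lambda)^2+M\big(x_1+\zeta(x_2/\Lambda)\big).$$
With $e=(1,\zeta'/\Lambda)^{\rm T}$, its Hessian is $M''ee^{\rm T}+\operatorname{diag}(0,\eta+M'\zeta''/\Lambda^2)$. For large $\Lambda>\theta_1$, this matrix is positive semidefinite and has norm at most $3\eta\le L_{\tilde f}/(2\mu_0)$.

Take
$$f=\phi(x_1)+\Gamma,\qquad \tilde f=\tilde\phi(x_1,\mu)+\Gamma,\qquad \mathcal X=[0,U]\times[0,\Lambda p_K],\qquad x^0=(w_0,\Lambda).$$
By construction, the first $K-1$ trials are accepted and $x^k=(w_k,\Lambda p_k)$ for $k\le K$. For $k\ge K$, inductively, every extrapolated point lies in $[-U,U]\times[\Lambda p_K,3\Lambda)$. There the term containing $M$ and its gradient vanish, and the second component of every candidate equals $\Lambda p_K$. The first component therefore evolves as in Step 1, which proves (i)–(iii). ∎

We now show that the survival of this component limits the effect of extrapolation.

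**Definition 2.2.** Let $K,A\ge2$. A sequence $\{\beta_k\}\subset[0,1]$ is *$(K,A)$-damped* if $\Pi_k\le AS_k$ for all $k$, and there is a positive, strictly decreasing sequence $\{w_k\}_{k\ge K-1}$ such that, with $v_k=w_{k-1}-w_k$,
$$v_K\ge\frac{w_K}A,\qquad v_k\le Aw_k,\qquad w_{k+1}\le\Big(1-\frac1{Ak}\Big)(w_k-\beta_kv_k)\qquad(k\ge K). \tag{11}$$

**Lemma 2.4.** *For the instance in Lemma 2.3, there is $A\ge2$ such that every run satisfies $\Pi_k\le AS_k$. If $\sigma\le1$, then $A$ can be chosen so that $\{\beta_k\}$ is $(K,A)$-damped in every run.*

*Proof.* All constants below are independent of the run. By (10), $v_{k+1}=\beta_kv_k+h_kcy_k^\gamma$. Hence $v_{k+1}^2-\beta_k^2v_k^2\le2h_kcU^\gamma v_{k+1}$, and $\beta_k\le\bar\beta_k$ gives
$$v_{k+1}^2/h_k\le v_k^2/h_{k-1}+2cU^\gamma v_{k+1}.$$
As $\sum_{k>K} v_k\le U$, we get $v_k^2\le Ch_{k-1}$. Since $w_k^2\ge2\lambda h_{k-1}$, it follows that $v_k\le Cw_k$ for $k\ge K$.

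Choose $C_0\ge1/c$ with $Kh_1\le C_0v_Kw_K^{-\gamma}$. Since $\pi_K\le Kh_1$ and $w_{k+1}\le y_k\le w_k$, induction gives $\pi_k\le C_0v_kw_k^{-\gamma}$ for $k\ge K$. Using $w_{k-1}\le Cw_k$, we obtain
$$\pi_k\le C\int_{w_k}^{w_{k-1}}t^{-\gamma}\,dt,\qquad \Pi_k\le C+C\int_{\theta_{k-1}}^{U}t^{-\gamma}\,dt .$$
The last integral is of order $k^{1-\sigma}$, $\ln k$ or $1$ according as $\sigma<1$, $\sigma=1$ or $\sigma>1$. The same is true of $S_k$, so $\Pi_k\le CS_k$.

If $\sigma\le1$, then $\gamma\ge1$ and $h_kcy_k^{\gamma-1}\ge h_kc\theta_k^{\gamma-1}\ge1/(Ck)$. Thus (11) holds for large $A$. ∎

### 2.4 Lower bounds on the objective function values

The following lemma gives one scalar loss that is slow for all damped sequences at once. It applies to the step sizes of both algorithms.

**Lemma 2.5.** *Suppose that $S_k\to\infty$. Fix $K,A\ge2$, a positive sequence $\omega_k\to0$ and $\varepsilon>0$. For each of the properties below, there is a function $\psi$ as in Lemma 2.2, with $a=1$ and $\psi(0)=0$, such that for every $(K,A)$-damped sequence the solution of (6) tends to zero and has that property:*

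*(i) $\psi(u_k)\ge\omega_k/S_k$ for infinitely many $k$;*

*(ii) $\psi(u_k)\ge S_k^{-1-\varepsilon}$ for all large $k$.*

*Proof.* Let $p>\max\{2A^2,2/\varepsilon\}$. We take $\psi'(u)=\chi(u)u^{p+1}$ on $(0,1]$ and $\psi'$ constant on $[1,\infty)$. Here $\chi$ is continuous and nondecreasing, with $0<\chi\le\eta$. Put $s_k=u_{k-1}-u_k$.

*Step 1: comparison with $w_k$.* We claim that if $\eta$ is small in terms of $K$, $A$ and $h_1$, then $u_k>0$ and $s_k\ge0$ for all $k$, $u_K>1/2$, and
$$\frac{s_k}{u_k}\le\frac{v_k}{Aw_k}\qquad(k\ge K). \tag{12}$$
Up to the index $K$ this follows from (7) and $v_K/w_K\ge1/A$.

Suppose that it holds up to $k\ge K$. By (11), $\tau:=\beta_kv_k/w_k<1$, so $z_k\ge(1-\tau/A)u_k>0$. Let $\rho_j=\psi'(z_j)/z_j$. For $j<k$ we have $0<z_{j+1}\le u_{j+1}=(1-h_j\rho_j)z_j$, and hence
$$\rho_{j+1}^{-1}\ge\rho_j^{-1}(1-h_j\rho_j)^{-p}\ge\rho_j^{-1}+ph_j .$$
Thus $\rho_k\le1/(pS_k)$. Since $S_k\ge(k-1)h_k$, this gives $h_k\rho_k\le1/(A^2k)$. By Bernoulli's inequality and (11),
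$$\frac{u_{k+1}}{u_k}\ge\Big(1-\frac\tau A\Big)\Big(1-\frac1{A^2k}\Big)\ge\Big[(1-\tau)\Big(1-\frac1{Ak}\Big)\Big]^{1/A}\ge\Big(\frac{w_{k+1}}{w_k}\Big)^{1/A}.$$
Taking reciprocals and using $(1+t)^{1/A}\le1+t/A$ proves (12) at $k+1$. Clearly $s_{k+1}\ge0$, so the claim follows. Moreover, $\rho_k\to0$ implies $u_k\to0$.

*Step 2: the time needed to pass a level.* Let $0<\delta\le1/2$, and let $m$ be the first index with $u_m\le\delta$. Then $m>K$. By (11) and (12), $s_m\le u_m$, so $u_m>\delta/2$.

For $k\ge m$ we have $s_{k+1}\le\beta_ks_k+h_k\psi'(\delta)$ and $v_{k+1}\ge\beta_kv_k$. Induction gives $s_k\le(s_m/v_m)v_k+\psi'(\delta)\pi_k$. Summing and using (12), we obtain
$$u_m-u_k\le\frac{s_mw_m}{v_m}+\psi'(\delta)\Pi_k\le\frac{u_m}2+A\psi'(\delta)S_k .$$
Since $u_k>\delta$ for $k<m$, it follows for every $k$ that
$$8A\psi'(\delta)S_k\le\delta\quad\Longrightarrow\quad u_k\ge\delta/8. \tag{13}$$

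*Step 3: choice of $\chi$.* For (ii), take $\chi\equiv\eta$ and $\delta=(8A\eta S_k)^{-1/p}$. For large $k$, (13) gives $\psi(u_k)\ge S_k^{-1-2/p}/C\ge S_k^{-1-\varepsilon}$.

For (i), let $\delta_j=32^{-j}$, $j\ge1$. Choose $k_1<k_2<\cdots$ so large that the numbers $\eta_j=(8AS_{k_j}\delta_j^p)^{-1}$ satisfy $\eta\ge\eta_1\ge\eta_2\ge\cdots$, and $\omega_{k_j}\le\delta_j^2/(8A\cdot16^{p+2})$. Let $\chi=\eta_j$ on $[\delta_j/16,\delta_j]$. Extend it affinely across the gaps and constantly on $[\delta_1,1]$. By (13),
$$\psi(u_{k_j})\ge\psi(\delta_j/8)\ge\eta_j(\delta_j/16)^{p+2}\ge\omega_{k_j}/S_{k_j}.$$

In both cases $u\chi'(u)\le2\eta$ almost everywhere. Hence $\psi'$ is $(p+3)\eta$-Lipschitz, and this constant is at most $q/h_1$ if $\eta$ was taken small enough. ∎

**Theorem 2.1.** *Let $\lambda,\mu_0>0$ and $L>L_{\tilde f}>0$ be arbitrary, and assume (H1) or (H2). In each case below there is an instance with $n\le3$ on a compact box such that every run of SFIHT has constant support and the stated behavior.*

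*(i) If $\sigma\le1$ and a positive sequence $\omega_k\to0$ is given, then*
$$F(x^k)-F_\infty\ge\omega_kr_k\quad\text{for infinitely many }k.$$

*(ii) If $\sigma\le1$ and $\varepsilon>0$ is given, then $F(x^k)-F_\infty\ge S_k^{-1-\varepsilon}$ for all large $k$. Here $S_k$ is of order $k^{1-\sigma}$ for $\sigma<1$ and of order $\ln k$ for $\sigma=1$.*

*(iii) If $1<\sigma<2$, then $\{x^k\}$ converges to a point that is not a local minimizer of (1).*

*Proof.* Take the instance of Lemma 2.3 and append a variable as in Lemma 2.2, with $a=1$. The new variable does not affect the support test, so Lemmas 2.3 and 2.4 remain valid for every run.

Let $\sigma\le1$ and take $\psi$ from Lemma 2.5. Then $u_k\to0$, and $w_k\to0$ by (11). Hence
$$F(x^k)-F_\infty=\phi(w_k)+\psi(u_k)\ge\psi(u_k)\qquad(k\ge K).$$
This proves (ii). For $\sigma\ge1/2$ the sequence $r_kS_k$ is bounded, and (i) follows by applying Lemma 2.5(i) to $\omega_kr_kS_k$.

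For $\sigma<1/2$, part (i) comes from the smoothing error alone. Take $\mathcal X=[0,2B]$, $x^0=B$, $u=x-B$ and
$$f=L_{\tilde f}(|u|+u/2),\qquad \tilde f=L_{\tilde f}(H_\mu(u)+u/2).$$
If $B>\theta_1$ is large enough, the bound in Lemma 2.1 excludes $x^k=0$. Proposition 2.1 then gives $F(x^k)-F_\infty=f(x^k)\ge L_{\tilde f}|u_k|/2$. If $u_k=o(\mu_k)$, the extrapolated values also satisfy $z_k=o(\mu_k)$. But then
$$u_{k+1}=z_k-q(z_k+\mu_k/2)=-q\mu_k/2+o(\mu_k),$$
a contradiction. Thus $\limsup_k k^\sigma(F(x^k)-F_\infty)>0$, which gives (i).

For (iii), return to the first instance and take $\psi(u)=\eta u^2/2$. By (7), $|z_k|\le3$ and Lemma 2.4,
$$\sum_k|u_k-u_{k-1}|\le3\eta A\sum_{k\ge1}h_k\le\tfrac12$$
for small $\eta$. So $u_k$ converges to a number in $[1/2,1]$. The other components are eventually monotone or constant. At the limit, the last component is nonzero and interior to its range, and the corresponding partial derivative of $f$ is positive. The limit is therefore not a local minimizer. ∎

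By Proposition 2.1 and part (i), $r_k$ is the *exact* rate in the following sense. The bound $O(r_k)$ always holds. No bound $O(r_k')$ with a fixed sequence $r_k'=o(r_k)$ holds on all instances, even with instance-dependent constants: take $\omega_k=\sqrt{r_k'/r_k}$.

**Remark 2.1.** The losses built from Lemma 2.3 are $C^1$, which [1] permits. They can be made nondifferentiable at every iterate by appending a variable in $[-1,1]$ with loss $L_{\tilde f}|x_{n+1}|$, Huber smoothing and initial value $0$. This variable is zero in every candidate.

## 3 The case of a smooth loss function

We turn to FIHT, where $h_k=h=1/L$ and $\theta_k=\theta=\sqrt{2\lambda/L}$. Throughout this section, $\{\hat\beta_k\}\subset[0,1)$ and the admissible fallback sequence $\{b_k\}$ are fixed in advance. This includes the choice in the experiments of [1].

The threshold is now constant. We use a zero component that enters the support at selected trial points and at no accepted point.

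**Lemma 3.1.** *Let $\mathcal R\subseteq\{k\ge2:\hat\beta_k\ne b_k\}$. There is a two-dimensional instance on a compact box, with a strongly convex $C^\infty$ loss whose gradient is $L_f$-Lipschitz, such that:*

*(i) the support is constant and $f(x^k)\ge\lim_jf(x^j)$ for all $k$;*

*(ii) the trial is rejected exactly for $k\in\mathcal R$, and $\beta_k=b_k$ at these iterations.*

*Proof.* Put $\beta_k=b_k$ for $k\in\mathcal R$ and $\beta_k=\hat\beta_k$ otherwise. Consider (6) with $a=1$ and $\psi(u)=\eta u^2/2$, where $0<\eta\le L_f/2$. Then $u_{k+1}=tz_k$ with $t=1-h\eta$. For $k\in\mathcal R$, let $\hat z_k=u_k+\hat\beta_k(u_k-u_{k-1})$.

As a polynomial in $t$, $z_k$ has degree $k-1$ and leading coefficient $\prod_{j=2}^k(1+\beta_j)$. The polynomial $\hat z_k$ has the same degree and a different leading coefficient. So, for $\eta$ outside a countable set, all the numbers $z_k$ and $\hat z_k$ are distinct and nonzero. Fix such an $\eta$.

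Summing (4) with $x=u_k$ gives $\sum_k(u_{k+1}-z_k)^2<\infty$. Since $u_{k+1}-z_k=-h\eta z_k$, the sequences $z_k$, $u_k$ and $\hat z_k$ tend to zero. The points $z_k$ and $\hat z_k$ therefore have pairwise disjoint neighborhoods. By summing sufficiently small smooth bumps supported in them, we obtain $\zeta\in C^\infty(\mathbb R)$ with
$$|\zeta|,|\zeta'|,|\zeta''|\le\eta/4,\qquad \zeta(z_k)<0\quad(k\ge1),\qquad \zeta(\hat z_k)>0\quad(k\in\mathcal R).$$

Let $B=\theta+7$, $\mathcal X=[0,2B]^2$, $x^0=(B+1,0)$ and
$$f(x)=\frac\eta2\big((x_1-B)^2+x_2^2\big)-L\theta x_2-\zeta(x_1-B)\sin x_2 .$$
The eigenvalues of the Hessian lie in $[\eta/2,3\eta/2]$. A gradient step maps $(B+z,0)$ to $(B+tz,\ \theta+h\zeta(z))$. By Lemma 2.2, the first component is neither thresholded nor clipped. By (2), the second component of the candidate is zero for $z=z_k$ and nonzero for $z=\hat z_k$. Induction gives (ii) and $x^k=(B+u_k,0)$. Finally, $f(x^k)=\eta u_k^2/2\to0$. ∎

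**Theorem 3.1.** *Let $\lambda>0$ and $L>L_f>0$, and let $\{\hat\beta_k\}$ and $\{b_k\}$ be fixed in advance. In each case below there is a three-dimensional instance on a compact box, with a convex loss whose gradient is $L_f$-Lipschitz, on which FIHT has constant support and the stated behavior.*

*(i) Given a positive sequence $\omega_k\to0$, we have $F(x^k)-F_\infty\ge\omega_k/k$ for infinitely many $k$.*

*(ii) Given $\varepsilon>0$, we have $F(x^k)-F_\infty\ge k^{-1-\varepsilon}$ for all large $k$.*

*(iii) If $\hat\beta_k=(k-1)/(k+\alpha-1)$ with $\alpha>1$, then $\{x^k\}$ does not converge and $\limsup_k k\|x^{k+1}-x^k\|>0$.*

*Proof.* (i) and (ii). Apply Lemma 3.1 with $\mathcal R=\{k\ge2:\hat\beta_k>1/2\}$. Then $\beta_k\le1/2$ for $k\ge2$, so $\Pi_k\le2S_k$. The sequence $w_k=(2/3)^k$ satisfies (11) with $K=2$ and $A=5$. Append the variable supplied by Lemma 2.5, applied with $h\omega_k$ or $\varepsilon/2$. Since $S_k=h(k-1)$, both assertions follow.

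(iii). Let $\psi$ be even, with
$$\psi'(u)=\eta\min\{\max\{u-1,0\},1\}^5\quad(u\ge0),\qquad \eta=L_f/9 .$$
Take $a=2$ in (6), so that $|u_k|\le2$. Note that $h\eta<1/9$. We will choose $\beta_k\in\{b_k,\hat\beta_k\}$ so that $u_k$ crosses $[-1,1]$ infinitely often. Lemma 3.1 with $\mathcal R=\{k\ge2:\beta_k\ne\hat\beta_k\}$ and Lemma 2.2 then realize this sequence in FIHT.

Put $\xi_k=u_k-1$ and $s_k=u_{k-1}-u_k$. Call $k$ a *right index* if $\xi_k>0$ and $0\le s_k\le\xi_k/2$. Call it a *left index* if the same holds for the sequence $-u_k$. The index $1$ is a right index. By symmetry, it suffices to pass from any right index to a later left index.

*Step 1: rejecting trials.* If $k$ is a right index and $\beta_k=b_k$, then $\frac34\xi_k\le z_k-1\le\xi_k$. Hence $\frac23\xi_k\le\xi_{k+1}\le\xi_k$, and $k+1$ is a right index. Moreover,
$$\xi_{k+1}-s_{k+1}=\xi_k-2s_{k+1}\ge\xi_k-s_k-2h\eta\xi_k^5\ge(1-4h\eta\xi_k^4)(\xi_k-s_k).$$
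Suppose that we reject forever and that $k\xi_k^3$ stays bounded. Then $\sum\xi_k^4<\infty$, so $\xi_k-s_k$ is bounded away from zero, while $\xi_k\to0$. This is impossible. We can therefore reject until we reach a right index $m\ge2\alpha$ at which $m\xi_m^3$ is as large as we wish.

*Step 2: accepting trials.* From $m$ on, take $\beta_k=\hat\beta_k\ge1-\alpha/m$. Suppose that $u_k\ge-1$ for all $k\ge m$. The gradient step is strictly increasing and fixes $-1$, so $z_k\ge-1$. Hence $\psi'(z_k)\ge0$, $s_k\ge0$, and
$$s_{k+1}\ge(1-\alpha/m)s_k+h\psi'(z_k).$$
Summing over $k\ge j$ and using $\sum_{k>j}s_k\le3$, we get
$$\frac{s_j}2+h\sum_{k\ge j}\psi'(z_k)\le\frac{3\alpha}m\qquad(j\ge m).$$
In particular, $s_j\le6\alpha/m$. Thus $z_k-1\ge\xi_{k+1}\ge\xi_m/2$ for the first $\lfloor m\xi_m/(12\alpha)\rfloor$ indices $k\ge m$, and
$$\Big\lfloor\frac{m\xi_m}{12\alpha}\Big\rfloor h\eta\Big(\frac{\xi_m}2\Big)^5\le\frac{3\alpha}m .$$
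Since $m\xi_m\ge m\xi_m^3$, this fails when $m\xi_m^3$ is large enough. For such $m$ there is a first index $j>m$ with $u_j<-1$.

*Step 3: reaching a left index.* Keep accepting until the first $i>j$ with $s_i\le0$. Such an index exists. Otherwise $u_k$ would decrease to a limit in $[-2,-1)$ at which, by (6), $\psi'$ vanishes.

We have $z_{i-1}\le u_{i-1}<-1$. With $z=-1-z_{i-1}>0$, this gives
$$-u_i-1\ge8z/9,\qquad 0\le-s_i\le u_i-z_{i-1}\le z/9 .$$
Hence $i$ is a left index. Repeating Steps 1–3 makes $\{u_k\}$ nonconvergent.

Finally, let $l$ be the first index after $m$ with $u_l\le1$. For $l\le k<j$ we have $s_k\ge0$ and $z_k\le1$, so $s_{k+1}\le\hat\beta_ks_k$. Thus $u_k-\frac{k-1}{\alpha-1}s_k$ is nondecreasing for $l\le k\le j$. It is less than $-1$ at $k=j$, and hence at $k=l$. As $u_l+s_l>1$, we obtain $(l+\alpha-2)s_l>2(\alpha-1)$. This happens at every crossing, which proves the last assertion. ∎

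Table 1 collects the results. The SFIHT rows refer to rule (3) with arbitrary fallback coefficients. The FIHT row refers to $\alpha>3$ with fallback coefficients fixed in advance.

**Table 1.** Worst-case behavior of the two algorithms.

| Algorithm | $\sigma$ | Asserted in [1] | Proved here |
|---|---|---|---|
| SFIHT | $(0,1/2]$ | $O(k^{-\sigma})$ | exact rate $k^{-\sigma}$ |
| SFIHT | $(1/2,1)$ | $O(k^{-\sigma})$ | exact rate $k^{\sigma-1}$ |
| SFIHT | $1$ | $O(\ln k/k)$ | exact rate $1/\ln k$ |
| SFIHT | $(1,2)$ | accumulation points are local minimizers | the limit need not be one |
| FIHT | – | $o(k^{-2})$, convergent iterates | exact rate $1/k$, iterates need not converge |

## 4 An explicit example

The loss of acceleration already occurs in a noiseless least squares problem.

**Example 4.1.** Let $0<\delta<1$ and $0<\lambda<1/4$, and consider
$$\min_{x\in[0,2]^2}\ \frac12x_1^2+\frac\delta2(x_2-1)^2+\lambda\|x\|_0,\qquad x^0=(1,2).$$
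Take $\tilde f=f$, $L_{\tilde f}=\mu_0$, $L=2L_{\tilde f}$, $\sigma=1$ and $b_k=0$. The trial coefficients are arbitrary, for instance those in (3). We claim that
$$F(x^k)-F_\infty\ge\frac\delta2\Big(\frac\lambda k\Big)^{\delta}\qquad(k\ge2). \tag{14}$$

Here $h_1=1/2$ and $\theta_1=\sqrt\lambda$. For $k\ge2$, $h_k=1/(2k+2)$ and $\theta_k=\sqrt{\lambda/(k+1)}$. Write $x^k=(w_k,1+u_k)$. We show by induction that, for $k\ge2$,
$$w_k\ge\theta_{k-1},\qquad u_k>0,\qquad 1\le u_{k-1}/u_k\le(w_{k-1}/w_k)^\delta .$$
This holds for $k=2$, where $w_2=1/2$ and $u_2=1-\delta/2$.

Since $(1-h_k)\theta_{k-1}>\theta_k$, the fallback candidate has full support. So does the selected candidate, and hence $w_{k+1}\ge\theta_k$. With $\rho=w_{k-1}/w_k$, Bernoulli's inequality gives
$$1\ge\frac{u_{k+1}}{u_k}\ge(1-\delta h_k)\big(1-\delta\beta_k(\rho-1)\big)\ge\big[(1-h_k)(1-\beta_k(\rho-1))\big]^\delta=\Big(\frac{w_{k+1}}{w_k}\Big)^\delta .$$
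This completes the induction and yields $u_k\ge w_k^\delta\ge(\lambda/k)^{\delta/2}$. Also $w_{k+1}\le(1-h_k)w_k$ and $u_{k+1}\le(1-\delta h_k)u_k$, so both sequences tend to zero and $F_\infty=2\lambda$. This proves (14), which contradicts the rate $O(\ln k/k)$.

## 5 Conclusions

A constant support does not imply that the support test in SFIHT or FIHT stops intervening. For SFIHT under (H1) or (H2), repeated rejections reduce the worst-case rate to that of the algorithm without extrapolation. The best choice is then $\sigma=1/2$, with exact rate $k^{-1/2}$. For FIHT with coefficients fixed in advance, the exact rate is $1/k$, and the standard trial coefficients can produce nonconvergent iterates.

The examples are degenerate. Those with repeated rejections have either a nonzero component tending to zero, or a zero component whose limiting gradient lies exactly at the entry threshold. The hypotheses of [1] allow both situations, so its accelerated rates require a further assumption or a different safeguard. We have not determined the rates for piecewise linear losses, for SFIHT with adaptive trial coefficients and a nonzero fallback, or for FIHT with an adaptive fallback.
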